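# A square-root limit on simplifying ellipsoidal tube model predictive control

Claude

*Autonomous unpublished manuscript*

**Summary.** The ellipsoidal tube model predictive control (ETMPC) algorithm of Parsi, Iannelli and Smith solves a semidefinite program at every time step. Its authors suggested replacing the linear matrix inequalities by cheaper constraints while keeping the added conservatism small. This work shows that, in the worst case, quadratic and second-order cone programs cannot achieve this. We construct systems with at most $n$ states and $n^2$ scalar uncertain parameters on which every robust MPC scheme based on such a program of polynomial size has a feasible region that must be dilated by $n^{1/2-o(1)}$ to cover that of ETMPC. We assume only that the measured state enters the constraints affinely and that feasibility guarantees robust constraint satisfaction. For centrally symmetric constraints and polynomial horizons $N$, the exponent is optimal: there is always a recursively feasible controller which solves a second-order cone program of size $O(Nn^2)$ and loses at most a factor $\sqrt n$. No efficient offline construction of this controller is claimed.

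**Keywords:** robust model predictive control, ellipsoidal sets, semidefinite programming, extended formulations, region of attraction

## 1 Introduction

Robust model predictive control (MPC) certifies constraint satisfaction by solving an optimization problem online. The states at which this problem is feasible form the certified region of attraction. A central design question is how much of this region must be given up to make the problem cheaper.

In tube MPC, the type of online problem is determined by the sets which enclose the uncertain trajectories. Polytopic tubes lead to quadratic programs (QPs) [2, 3, 4], but may need many vertices or hyperplanes. Parsi, Iannelli and Smith [1] use translated and scaled ellipsoids for systems with linear fractional uncertainty. Their ETMPC algorithm imposes each tube inclusion by one linear matrix inequality (LMI). In their quadrotor study, ETMPC remains feasible for larger setpoints than the polytopic method of [4], but takes four times as long to solve. They therefore propose, as a research direction, to simplify the LMIs with minimal added conservatism. Second-order cone programs (SOCPs) are natural candidates, and have been derived for related ellipsoidal problems in [5, 6].

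Limits on such simplifications are studied in the theory of extended formulations [7, 8]. Braun et al. [9] found spectrahedra that small linear programs cannot approximate. Fawzi [10] proved lower bounds for polyhedral approximations of the set of density matrices, and Song and Parrilo [11] extended them to small semidefinite blocks. For the Gaussian width, these bounds reach factors of about the fourth root of the ambient dimension. For dilation they reach its square root, but the set is not centrally symmetric, and the general bound from John's theorem is then the dimension itself.

For symmetric sets, John's factor $\sqrt n$ is nearly necessary for the random polytopes of Litvak et al. [12]. However, those polytopes grow with the size of the formulation to be ruled out. The recent exponential bounds in [13, 14] apply to linear and semidefinite formulations alike, and so do not separate them. None of these results concerns the sets generated by a tube inclusion LMI.

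In this work, the worst-case exponent of the loss is determined for centrally symmetric constraints and polynomial horizons. The result has three features.

First, the lower bound $n^{1/2-o(1)}$ does not depend on a tube parameterization. It holds for every polynomial-size QP or SOCP whose constraints are affine in the measured state and whose feasibility guarantees safety. It extends to LMIs of order at most $d$ at the price of a factor $d$.

Second, it occurs in two different regimes. With a disturbance, it holds for every horizon and every feasible offline design of ETMPC. Without a disturbance, it holds for a polynomial horizon and an explicit feasible design.

Third, an SOCP-based controller attains the factor $\sqrt n$. As a by-product, we obtain a symmetric convex set with a polynomial-size semidefinite description that polynomial-size linear programs and SOCPs approximate essentially no better than John's ellipsoid. We are not aware of an earlier example.

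The construction uses the iterated Forrelation polynomial of Aaronson and Ambainis [15]. The hypercontractive estimate follows ideas in [10, 11] and in the work of Girish, Raz and Zhan [16]. The main new ingredient is a parametric uncertainty for which the multipliers of the ETMPC inclusion LMI certify the bound on this polynomial.

### 1.1 Notation and background lemmas

We write $\|x\|_P^2=x^\top Px$ and $\langle Y,Z\rangle=\operatorname{tr}(YZ)$. Expectations and $L_p$ norms on finite sets refer to the uniform distribution.

A set is **$(d,S)$-representable** if it has the form
$$\{x \mid \exists\,\zeta:\ E(x,\zeta)=0,\ M_l(x,\zeta)\succeq0\ \ \forall l\},$$
where $E$ and the symmetric matrices $M_l$ are affine, each $M_l$ has order at most $d$, and the orders sum to at most $S$. The number of auxiliary variables and equations is unrestricted. Linear images preserve this property.

A QP with $S$ inequalities has $d=1$. An SOCP has $d=2$, because $\|y\|_2\le t$ holds if and only if there are $\zeta_i$ with $\left[\begin{smallmatrix}t&y_i\\y_i&\zeta_i\end{smallmatrix}\right]\succeq0$ and $\sum_i\zeta_i\le t$.

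**Lemma 1** (Hypercontractivity [17]). If $\Lambda\ge1$ and $h$ is a polynomial of degree at most $r$ on a Boolean cube, then $\|h\|_{L_{1+\Lambda}}\le\Lambda^{r/2}\|h\|_{L_2}$.

**Lemma 2** (Factorization [7, 8]). Let $x_a$ be points of a $(d,S)$-representable set, and let $\ell_b$ be affine functions that are nonnegative on it. Then $\ell_b(x_a)=\sum_l\langle Y_l(a),Z_l(b)\rangle$, where $Y_l(a),Z_l(b)\succeq0$ have order at most $d$ and the orders sum over $l$ to at most $S+1$.

**Lemma 3** (John's theorem [18]). Every centrally symmetric convex body $\mathcal R\subset\mathbb R^n$ contains at most $n(n+1)/2$ points $x_i$ such that $\mathcal R\subseteq\sqrt n\operatorname{conv}\{\pm x_i\}$.

These forms of Lemmas 2 and 3 are derived in Appendix A.1.

## 2 Problem formulation

As in [1], consider
$$x_{k+1}=Ax_k+Bu_k+B_pp_k+B_ww_k,\qquad q_k=C_qx_k+D_uu_k+D_ww_k,\qquad p_k=\Delta_kq_k. \tag{1}$$
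The block diagonal matrix $\Delta_k$ and the disturbance $w_k$ vary arbitrarily in time, subject to $\Delta_k^\top P_\Delta\Delta_k\preceq I$ and $w_k^\top P_ww_k\le1$. The pair $(x_k,u_k)$ must lie in a compact polytope $\mathcal C$ with the origin in its interior. We assume throughout that $\mathcal C=-\mathcal C$.

ETMPC uses an ellipsoid $\bar{\mathcal X}=\{x\mid\|x\|_P\le1\}$ and a gain $K$. At the state $x$, it seeks centers $z_l$, scalings $\alpha_l>0$ and inputs $v_l$ such that

- **(C1)** $\|x-z_0\|_P\le\alpha_0$;
- **(C2)** $(z_l+e,\,v_l+Ke)\in\mathcal C$ whenever $\|e\|_P\le\alpha_l$, for $0\le l<N$;
- **(C3)** $(z_l,\alpha_l,v_l,z_{l+1},\alpha_{l+1})$ satisfies the inclusion LMI of [1, Proposition 1], for $0\le l<N$;
- **(C4)** $z_N+\alpha_N\bar{\mathcal X}\subseteq\bar{\mathcal X}$.

The LMI guarantees that all successors of the state–input pairs in (C2) lie in $z_{l+1}+\alpha_{l+1}\bar{\mathcal X}$. In [1], (C2) and (C4) are imposed through exact reformulations, and the cost bounds do not affect feasibility. The feasible region is denoted by $\mathbb X_N$.

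A design $(P,K)$ is **admissible** if (C2) and (C3) hold for the constant tube $(z_l,\alpha_l,v_l)=(0,1,0)$. These are the feasible points of the offline problem in [1].

Our examples have scalar blocks $|\Delta_j|\le1$ and a scalar disturbance $|w|\le1$. In this case, by a Schur complement and a rescaling, the inclusion LMI for $(z,\alpha,v,z^+,1)$ has the following form. There exist $\tau_1,\tau_3,\nu_j>0$ such that, for all $e,p,w$ and all $t\in\mathbb R$,
$$\|e^+\|_P^2+\sum_j\nu_j(q_j^2-p_j^2)\le\tau_1\alpha^{-2}\|e\|_P^2+\tau_3w^2+(1-\tau_1-\tau_3)t^2, \tag{2}$$
where
$$\begin{aligned}e^+&=(A+BK)e+B_pp+B_ww+(Az+Bv-z^+)t,\\ q&=(C_q+D_uK)e+D_ww+(C_qz+D_uv)t.\end{aligned}$$
The $\nu_j$ are the reciprocals of the multipliers $\tau_{2,j}$ in [1]. We verify (2) by bounding $\|e^+\|_P^2$ by an expression in which $p$ appears only through $\sum_j\nu_jp_j^2$, and then replacing $p$ by $q$.

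Let $\mathbb X_\infty$ be the set of initial states from which some causal controller satisfies the constraints at all times, for all uncertainties and disturbances. This set is bounded and contains $\mathbb X_N$ for every admissible design. Every $x\in\mathbb X_\infty$ has a *safe input*, that is, an input $u$ with $(x,u)\in\mathcal C$ and all successors in $\mathbb X_\infty$.

**Definition 1.** A *$(d,S)$-scheme* is a controller whose set $\hat{\mathbb X}$ of feasible initial states is $(d,S)$-representable and contained in $\mathbb X_\infty$. Its *loss* is $\inf\{\rho>0\mid\mathbb X_N\subseteq\rho\hat{\mathbb X}\}$.

Polytopic tube methods such as [2, 3, 4], used with a fixed uncertainty set, are schemes with $d=1$. Replacing the LMIs of ETMPC by sufficient second-order cone constraints gives a scheme with $d=2$. Offline computation is unrestricted.

## 3 Design of the example systems

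Fix an integer $r\ge2$ and a power of two $s\ge2$, and set
$$m=s^r,\qquad \eta=\frac1{2m^4},\qquad \varepsilon=\frac\eta4 .$$
We first construct a zonotope in the unit ball of $\mathbb R^m$ that can be translated along certain long vectors with only a small increase in radius. This zonotope then serves as the uncertainty in two systems.

### 3.1 Sign vectors

Index the coordinates of $\mathbb R^m$ by $i=(i_1,\dots,i_r)\in\{1,\dots,s\}^r$. Let $\mathbb B=(\{\pm1\}^s)^r$. For $b=(b^1,\dots,b^r)\in\mathbb B$, define
$$\chi(b)=b^1\otimes\dots\otimes b^r,\qquad \mathcal V=\{\chi(b)/\sqrt m\mid b\in\mathbb B\},\qquad \|u\|_*=\max_{\psi\in\mathcal V}\psi^\top u .$$
The entries $\chi_i$ are distinct multilinear monomials of degree $r$, so they are orthonormal functions on $\mathbb B$.

Let $H\in\{\pm1\}^{s\times s}$ be a Hadamard matrix, so that $HH^\top=sI$. The orthogonal matrix $U=H^{\otimes r}/\sqrt m$ has all its rows in $\mathcal V$. Since also $\mathcal V=-\mathcal V$, the function $\|\cdot\|_*$ is a norm.

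For $a\in\mathbb B$, define $c_a\in\{\pm1\}^m$ and a quadratic form $Q_a$ by
$$[c_a]_i=\chi_i(a)\,H_{i_1i_2}H_{i_2i_3}\cdots H_{i_{r-1}i_r},\qquad Q_a(y)=\sum_{l=1}^s\Big(\sum_{i:\,i_r=l}[c_a]_i\,y_i\Big)^2 .$$
Up to scaling, $c_a^\top\chi(b)$ is the $r$-fold Forrelation [15] of the entrywise product of $a$ and $b$.

**Lemma 4.** For all $a\in\mathbb B$, $y\in\mathbb R^m$ and $\psi\in\mathcal V$, we have $(c_a^\top y)^2\le sQ_a(y)$ and $Q_a(\psi)=1$.

*Proof.* The first claim is the Cauchy–Schwarz inequality. For the second, let $D_l$ be the diagonal matrix formed from the entrywise product of $a^l$ and $b^l$. Then
$$Q_a(\chi(b))=\|\mathbf 1^\top D_1HD_2\cdots HD_r\|_2^2=s\cdot s^{r-1}=m.\qquad\square$$

The next proposition shows that a small conic description cannot certify the resulting bound $|c_a^\top\chi(b)|\le\sqrt{sm}$, even roughly. Its proof is given in Appendix A.2.

**Proposition 1.** Let $\mathcal K\subset\mathbb R^m$ be $(d,S)$-representable, with $|\chi(b)^\top y|\le L$ for all $y\in\mathcal K$ and $b\in\mathbb B$. If $c_a\in\mathcal K$ for at least a fraction $\theta>0$ of all $a\in\mathbb B$, then
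$$m\le3\,d\,L\,\Big(\ln\frac{2(S+1)^2}{\theta}\Big)^r .$$

### 3.2 Uncertainty directions

**Proposition 2.** There exist $J\le2m^2$ vectors $f_j\in\mathbb R^m$ and weights $\omega_j>0$ with the following properties, where $Wp=\sum_j\omega_jf_jp_j$ and $\Omega=\operatorname{diag}(\omega)$.

(i) We have $\sum_j\omega_jf_jf_j^\top=I$, $\sum_j\omega_j=1$, and $|f_j^\top\psi|=1$ for all $j$ and all $\psi\in\mathcal V$. In particular, $\|Wp\|_2\le\|p\|_\Omega$.

(ii) For every $a\in\mathbb B$ there is a diagonal $\Omega_a\succ0$ with $\operatorname{tr}\Omega_a\le1+2\varepsilon$ such that
$$\big\|Wp+\varepsilon t\,c_a/\sqrt s\big\|_2^2\le\|p\|_{\Omega_a}^2+\varepsilon t^2\qquad\forall p,t. \tag{3}$$

*Proof.* Call two unordered pairs of distinct indices $\{i,i'\}$ and $\{l,l'\}$ equivalent if $\chi_i\chi_{i'}=\chi_l\chi_{l'}$ on $\mathbb B$. Different equivalent pairs are disjoint, because the $\chi_i$ are distinct.

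Choose a representative in each class. For every other pair $\{i,i'\}$, with representative $\{l,l'\}$, include the four vectors $f_j$ that define the linear forms
$$\tfrac{\sqrt m}{2}\big(y_i+y_{i'}\pm(y_l-y_{l'})\big),\qquad \tfrac{\sqrt m}{2}\big(y_i-y_{i'}\pm(y_l+y_{l'})\big), \tag{4}$$
each with weight $m^{-3}$. For $y\in\mathcal V$, we have $y_i=y_{i'}$ if and only if $y_l=y_{l'}$. Each form therefore equals $\pm1$ on $\mathcal V$.

The squares of the four forms sum to $m(y_i^2+y_{i'}^2+y_l^2+y_{l'}^2)$. There are fewer than $m^2/2$ pairs, so the weighted sum of all the $f_jf_j^\top$ chosen so far is diagonal with entries below $1/2$. Add the $m$ forms $\sqrt m\,y_i$, with the positive weights that complete this sum to $I$. Then $J\le2m(m-1)+m\le2m^2$. Evaluating the identity $\sum_j\omega_j(f_j^\top y)^2=\|y\|_2^2$ at a point of $\mathcal V$ gives $\sum_j\omega_j=1$. This proves (i).

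For (ii), write
$$Q_a(y)=\|y\|_2^2+2\sum_{\{i,i'\}}\kappa_{ii'}y_iy_{i'},\qquad \kappa_{ii'}\in\{0,\pm1\}.$$
By Lemma 4, the last sum vanishes on $\mathcal V$. Distinct multilinear monomials are linearly independent, so the coefficients $\kappa_{ii'}$ sum to zero in each class. Hence
$$Q_a(y)-\|y\|_2^2=\sum 2\kappa_{ii'}(y_iy_{i'}-y_ly_{l'}),$$
where the sum runs over the pairs that are not representatives.

In (4), the squares of the first two forms minus the squares of the last two equal $2m(y_iy_{i'}-y_ly_{l'})$. Set $\mu_j=1+m^2\kappa_{ii'}$ for the first two forms, $\mu_j=1-m^2\kappa_{ii'}$ for the last two, and $\mu_j=1$ for the coordinate forms. Then
$$Q_a(y)=\sum_j\omega_j\mu_j(f_j^\top y)^2,\qquad|\mu_j|\le2m^2,\qquad\sum_j\omega_j\mu_j=1,$$
where the last identity follows by evaluation on $\mathcal V$.

Let $\Omega_a$ have the diagonal entries $\omega_j/(1-\varepsilon\mu_j)$. Since $(1-t)^{-1}\le1+t+2t^2$ for $|t|\le1/2$,
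$$\operatorname{tr}\Omega_a\le1+\varepsilon+8\varepsilon^2m^4=1+2\varepsilon .$$
The first part of Lemma 4 gives
$$\sum_j\omega_j(1-\varepsilon\mu_j)f_jf_j^\top+\frac\varepsilon s\,c_ac_a^\top\preceq I .$$
Thus the matrix with columns $\sqrt{\omega_j(1-\varepsilon\mu_j)}\,f_j$ and $\sqrt{\varepsilon/s}\,c_a$ has norm at most one. Applying it to the vector $(\Omega_a^{1/2}p,\sqrt\varepsilon\,t)$ yields (3). $\square$

Define $g(y)=\sum_j\omega_j|f_j^\top y|$. Property (i) implies that, for all $\psi\in\mathcal V$,
$$g(y)\ge\psi^\top y,\qquad\text{and}\qquad Wp=\psi\ \text{ when }\ p_j=f_j^\top\psi\in\{\pm1\}. \tag{5}$$

Both systems below have an input $u\in\mathbb R^m$, an unstable substate $\xi\in\mathbb R^m$, and $2J$ scalar uncertainties $p_j=\Delta_jq_j$ and $p_j'=\Delta_j'q_j'$. Set
$$\bar u_a=\frac{1-\eta}{4\sqrt s}\,c_a,\qquad\text{so that}\qquad\eta\bar u_a=(1-\eta)\,\varepsilon\,c_a/\sqrt s .$$
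Let $x^a$ be the state with $\xi=-\bar u_a/2$ and all other components zero.

### 3.3 A system with a disturbance

System I has the state $x=(\xi,y)\in\mathbb R^{2m}$ and the dynamics
$$\xi^+=2\xi+u,\qquad y^+=\eta u+(1-\eta)Wp+\eta Wp',\qquad q_j=w,\quad q_j'=f_j^\top y. \tag{6}$$
The constraints are $\|\xi\|_\infty\le1$, $\|u\|_\infty\le1$ and $\|Uy\|_\infty\le\beta$, where $\beta^2=1+\eta^2/m^2$.

**Proposition 3.** For System I:

(i) every $x\in\mathbb X_\infty$ satisfies $\|\xi\|_*\le2$;

(ii) an admissible design exists;

(iii) for every admissible design and every $N\ge1$, all the states $x^a$ lie in $\mathbb X_N$.

*Proof.* (i) Let $x\in\mathbb X_\infty$, let $u$ be a safe input, and let $\psi\in\mathcal V$. Take $w=1$, $\Delta_j=f_j^\top\psi$ and $\Delta_j'=(f_j^\top\psi)\operatorname{sign}(f_j^\top y)$. By (5),
$$\psi^\top y^+=\eta\,\psi^\top u+1-\eta+\eta g(y). \tag{7}$$
Choose $\psi$ to be plus or minus the first row of $U$, so that $\psi^\top u\ge0$. The constraint on $y^+$ gives $1-\eta+\eta g(y)\le\beta\le1+\eta^2$. Hence $g(y)\le1+\eta$ throughout $\mathbb X_\infty$.

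This bound also applies to the successor. For an arbitrary $\psi\in\mathcal V$, (5) and (7) then give
$$1+\eta\ge g(y^+)\ge\eta\,\psi^\top u+1-\eta .$$
Thus $\|u\|_*\le2$, and so $2\|\xi\|_*\le\|\xi^+\|_*+2$. Taking the supremum over the bounded set $\mathbb X_\infty$ proves (i).

(ii) Take $K=[-2I\ \ 0]$ and $P=\beta^{-2}\operatorname{diag}\{\kappa^{-2}I,I\}$ with $\kappa>0$. For the constant tube,
$$e^+=\big(0,\ (1-\eta)Wp+\eta(Wp'-2e_\xi)\big).$$
Convexity and the Cauchy–Schwarz inequality give
$$\beta^2\|e^+\|_P^2\le(1-\eta)\|p\|_\Omega^2+\eta(1+4\kappa^2)\big(\kappa^{-2}\|e_\xi\|_2^2+\|p'\|_\Omega^2\big).$$
We have $\|q\|_\Omega^2=w^2$ and $\|q'\|_\Omega^2=\|e_y\|_2^2$. Therefore (2) holds with $\tau_1=\eta(1+4\kappa^2)$ and $\tau_3=(1-\eta)/\beta^2$, provided that $\tau_1+\tau_3\le1$. This is true for small $\kappa$, because $\beta>1$. On $\bar{\mathcal X}$ we have $\|y\|_2\le\beta$ and $\|\xi\|_2\le\beta\kappa$, so (C2) also holds for small $\kappa$.

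(iii) Let $(P,K)$ be any admissible design, and let $P_y$ be the diagonal block of $P$ corresponding to $y$. We first show that
$$P_y\preceq(1+\eta)I. \tag{8}$$
Suppose $x=(0,\lambda\psi)\in\bar{\mathcal X}$ with $\psi\in\mathcal V$. Take $w=1$ and $(\Delta_j,\Delta_j')=\pm(f_j^\top\psi,1)$, with the same sign for all $j$. By invariance, both points
$$(A+BK)x\pm\big(0,(1-\eta+\eta\lambda)\psi\big)$$
lie in $\bar{\mathcal X}$. Half their difference does too, since $\bar{\mathcal X}$ is symmetric and convex. Iterating from $\lambda=0$ and passing to the limit gives $(0,\psi)\in\bar{\mathcal X}$, that is, $\psi^\top P_y\psi\le1$.

For every row $\psi$ of $U$, (C2) also gives $\psi^\top P_y^{-1}\psi\le\beta^2$. Summing over the rows,
$$\operatorname{tr}P_y\le m,\qquad\operatorname{tr}(P_y+P_y^{-1}-2I)\le\eta^2/m .$$
Every eigenvalue $\lambda$ of $P_y$ thus satisfies $\lambda\le m$ and $(\lambda-1)^2/\lambda\le\eta^2/m$. This proves (8).

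Now take $z_0=x^a$, $v_0=\bar u_a$, a small $\alpha_0>0$, and $(z_l,\alpha_l,v_l)=(0,1,0)$ for $l\ge1$. Only the step $l=0$ needs to be checked. Condition (C2) holds for small $\alpha_0$, because $(x^a,\bar u_a)$ is interior to $\mathcal C$. For (C3),
$$e^+=\big(0,(1-\eta)(Wp+\varepsilon t\,c_a/\sqrt s)\big)+\big[(A+BK)e+(0,\eta Wp')\big].$$
By (3) and (8), the first term has squared $P$-norm at most $\gamma_0(\|p\|_{\Omega_a}^2+\varepsilon t^2)$, where $\gamma_0=(1+\eta)(1-\eta)^2$. Note that
$$\gamma_0(1+3\varepsilon)\le\exp(\eta-2\eta+3\eta/4)<1 .$$
Choose $\gamma>\gamma_0$ with $\gamma(1+3\varepsilon)<1$. By Young's inequality there is a constant $\Gamma>0$, independent of $\alpha_0$, such that
$$\|e^+\|_P^2\le\gamma\big(\|p\|_{\Omega_a}^2+\varepsilon t^2\big)+\Gamma\big(\|e\|_P^2+\|p'\|_\Omega^2\big).$$
Here $q_j=w$ and $q_j'=f_j^\top e_y$. After $(p,p')$ is replaced by $(q,q')$, the right side is at most
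$$\gamma(1+2\varepsilon)w^2+\gamma\varepsilon t^2+\Gamma'\|e\|_P^2,$$
with $\Gamma'>0$ independent of $\alpha_0$. For small $\alpha_0$, (2) therefore holds with $\tau_3=\gamma(1+2\varepsilon)$ and $\tau_1=\Gamma'\alpha_0^2$. $\square$

### 3.4 A system without a disturbance

In System I, the disturbance nearly exhausts the constraints. The second system shows that this is not needed when the horizon is longer. System II has the state $x=(\xi,y,\sigma)\in\mathbb R^{2m+1}$ and the dynamics
$$\xi^+=(1+\eta)\xi+\eta u,\qquad y^+=\eta u+(1-\eta)Wp,\qquad \sigma^+=(1-\eta)\,\omega^\top p', \tag{9}$$
with $q_j=\sigma$ and $q_j'=f_j^\top y$. The constraints are $\|x\|_\infty\le1$ and $\|u\|_\infty\le1$.

**Proposition 4.** For System II:

(i) every $x\in\mathbb X_\infty$ satisfies $\|\xi\|_*\le5$;

(ii) the design $P=\operatorname{diag}\{16I,I,1\}$, $K=[-2I\ \ 0\ \ 0]$ is admissible, and for this design and every $N\ge2m^4$, all the states $x^a$ lie in $\mathbb X_N$.

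*Proof.* (i) Let $u$ be a safe input at $x\in\mathbb X_\infty$, and choose $\psi\in\mathcal V$ with $\psi^\top u=\|u\|_*$. Take $\Delta_j=\operatorname{sign}(\sigma)f_j^\top\psi$ and $\Delta_j'=\operatorname{sign}(f_j^\top y)$. By (5),
$$g(y^+)\ge\eta\|u\|_*+(1-\eta)|\sigma|,\qquad\sigma^+=(1-\eta)g(y).$$
Since $|\sigma|\le1$ and $|\sigma^+|\le1$, we have $g(y)+|\sigma|\le5/2$.

Set $\Phi(x)=\|\xi\|_*+g(y)+|\sigma|$. Using $\|\xi^+\|_*\ge(1+\eta)\|\xi\|_*-\eta\|u\|_*$, we obtain
$$\Phi(x^+)\ge(1+\eta)\Phi(x)-2\eta\big(g(y)+|\sigma|\big)\ge(1+\eta)\Phi(x)-5\eta .$$
The supremum of $\Phi$ on $\mathbb X_\infty$ is finite, and is therefore at most $5$.

(ii) Since $N\ge1/\eta$, we have $(1+\eta)^N\ge2$. Hence $\lambda=\tfrac12\big(1-(1+\eta)^{-N}\big)^{-1}$ lies in $(\tfrac12,1]$. Take $\alpha_l=1$, $v_l=\lambda\bar u_a$ and $z_l=(\xi_l,0,0)$, where
$$\xi_l=\big((1+\eta)^l(\lambda-\tfrac12)-\lambda\big)\bar u_a .$$
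These centers satisfy $\xi_{l+1}=(1+\eta)\xi_l+\eta v_l$, and they move along a segment from $z_0=x^a$ to $z_N=0$. On each tube set,
$$\|\xi\|_\infty\le\tfrac18+\tfrac14,\qquad\|u\|_\infty\le\tfrac14+\tfrac12,\qquad\|(y,\sigma)\|_2\le1 .$$
Thus (C1), (C2) and (C4) hold. For (C3),
$$e^+=(1-\eta)\big(e_\xi,\ Wp+\varepsilon\lambda t\,c_a/\sqrt s,\ \omega^\top p'\big)+\eta\,(0,-2e_\xi,0).$$
Convexity and (3) give
$$\|e^+\|_P^2\le(1-\eta)\big(16\|e_\xi\|_2^2+\|p\|_{\Omega_a}^2+\varepsilon t^2+\|p'\|_\Omega^2\big)+4\eta\|e_\xi\|_2^2 .$$
We have $\|q\|_{\Omega_a}^2\le(1+\eta/2)e_\sigma^2$ and $\|q'\|_\Omega^2=\|e_y\|_2^2$. After $(p,p')$ is replaced by $(q,q')$, the right side is at most $(1-\eta/2)\|e\|_P^2+(\eta/4)t^2$. So (2) holds with $\tau_1=1-\eta/2$ and $\tau_3=\eta/4$.

The same estimates with $z_l=0$ and $\lambda=0$ show that the design is admissible. $\square$

## 4 Simplified robust MPC

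This section combines the above components into a lower bound for all schemes. It then describes a controller which attains the exponent of this bound.

### 4.1 Lower bound on the loss

**Theorem 1.** Consider System I with any admissible design and any $N\ge1$, or System II with the design of Proposition 4 and any $N\ge2m^4$. ETMPC is feasible at $x^a$ for every $a\in\mathbb B$. If $\rho>0$ and a $(d,S)$-scheme is feasible at $x^a/\rho$ for at least a fraction $\theta>0$ of all $a\in\mathbb B$, then
$$\rho\ \ge\ \frac{\sqrt{m/s}}{121\,d\,\big(\ln(2(S+1)^2/\theta)\big)^r}. \tag{10}$$
In particular, the loss of the scheme is at least the right side of (10) with $\theta=1$.

*Proof.* Feasibility of ETMPC was shown in Propositions 3 and 4. Let $\hat{\mathbb X}$ be the feasible region of the scheme, and define
$$\mathcal K=\Big\{-\frac{8\sqrt s\,\rho}{1-\eta}\,\xi\ \Big|\ x\in\hat{\mathbb X}\Big\}.$$
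This set is $(d,S)$-representable, and it contains $c_a$ whenever $x^a/\rho\in\hat{\mathbb X}$.

Because $\hat{\mathbb X}\subseteq\mathbb X_\infty$, Propositions 3 and 4 give $\|\xi\|_*\le5$ on $\hat{\mathbb X}$. Proposition 1 therefore applies with $L=40\rho\sqrt{sm}/(1-\eta)$. Finally, $\eta\le1/512$ implies $120/(1-\eta)<121$. $\square$

**Corollary 1.** For all sufficiently large $n$, the parameters can be chosen so that both systems have at most $n$ states, at most $n$ inputs and at most $n^2$ scalar uncertainties, and either of the following holds in the setting of Theorem 1.

(i) For any fixed $C$, every $(d,S)$-scheme with $S\le n^C$ has loss at least
$$\frac{\sqrt n}{d}\,\exp\Big(-O\big(\sqrt{\ln n\,\ln\ln n}\big)\Big).$$

(ii) For any fixed $r\ge2$, every $(d,S)$-scheme with $S\le\exp(n^{1/(2r^2)})$ has loss at least $C_r\,n^{1/2-1/r}/d$, where $C_r>0$ depends only on $r$.

*Proof.* For $n>2^{r+1}$, let $s$ be the largest power of two with $2s^r+1\le n$. Then $2\le s\le n^{1/r}$, $m\ge n/2^{r+1}$ and $2J\le n^2$. By (10), the loss is at least
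$$\frac{n^{1/2-1/(2r)}}{172\,d\,\big(\sqrt2\,\ln(2(S+1)^2)\big)^r}.$$
For (i), take $r=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$. For (ii), use $\ln(2(S+1)^2)\le5n^{1/(2r^2)}$. $\square$

**Remark 1.** For $N=1$ in System I and $N=2m^4$ in System II, ETMPC has size polynomial in $n$. Polynomial-size QPs and SOCPs lose a factor $n^{1/2-o(1)}$ against it. Polynomially many LMIs of order $n^{1/2-\gamma}$, for fixed $0<\gamma<1/2$, still lose $n^{\gamma-o(1)}$. Taking $\theta=1/n$ shows that these losses occur along all but a fraction $1/n$ of the directions $x^a$.

**Remark 2.** Since $\mathbb X_N\subseteq\mathbb X_\infty$, the proof applies to every $(d,S)$-representable subset of the symmetric convex set $\mathbb X_N$. This gives the geometric separation mentioned in the introduction.

### 4.2 A controller attaining the exponent

Consider any system (1) with $n$ states, $\mathcal C=-\mathcal C$, an admissible design and a horizon $N$. The controller below interpolates between stored tubes. Interpolation between stored solutions is a known idea, used in vertex control [19] and learning MPC [20]. Here the stored tubes are selected by John's theorem.

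A **plan** is a sequence $(z_l,\alpha_l,v_l)_{l\ge0}$ with $\alpha_l\ge0$ that equals $(0,1,0)$ for $l\ge N$ and has the following property. For every $l$, (C2) holds, and all successors of the pairs in (C2) lie in $z_{l+1}+\alpha_{l+1}\bar{\mathcal X}$. Let $\mathcal R$ be the union of the first sets $z_0+\alpha_0\bar{\mathcal X}$ of all plans.

Write $e=\alpha_l\bar e$ with $\bar e\in\bar{\mathcal X}$. For each fixed $(\bar e,\Delta,w)$, the defining conditions are closed convex constraints on the plan. As $\mathcal C$ is compact, the plans form a compact convex set. This set is invariant under time shifts and under $(z,v)\mapsto(-z,-v)$, and it contains the constant plan $(0,1,0)$. Hence $\mathcal R$ is a symmetric convex body.

A feasible ETMPC tube becomes a plan when its last set is replaced by $\bar{\mathcal X}$ and it is continued by the constant plan. Therefore $\mathbb X_N\subseteq\mathcal R$.

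**Algorithm 1.**

*Offline:*

1. Choose points $x_i\in\mathcal R$ as in Lemma 3. For each of the points $\pm x_i$, choose a plan whose first set contains it.
2. Store the shift of each chosen plan by $j=0,\dots,N-1$ steps, with the label $N-j$. Store the constant plan with the label $0$. Denote the stored plans by $(z^i_l,\alpha^i_l,v^i_l)$ and their labels by $T_i$.

*Online:*

3. At the state $x$, solve
$$V(x)=\min_{\lambda\ge0,\ \mathbf 1^\top\lambda=1}\ \sum_iT_i\lambda_i\qquad\text{s.t.}\qquad\Big\|x-\sum_i\lambda_iz_0^i\Big\|_P\le\sum_i\lambda_i\alpha_0^i. \tag{11}$$
4. Apply $u=\sum_i\lambda_iv_0^i+K\big(x-\sum_i\lambda_iz_0^i\big)$.

**Theorem 2.** For every system (1) with $n$ states and $\mathcal C=-\mathcal C$, every admissible design and every $N\ge1$, Algorithm 1 is a $(2,S)$-scheme with $S\le n(n+1)N+2n+2$ and loss at most $\sqrt n$. It is recursively feasible, and from every feasible initial state the distance of $x_k$ to $\bar{\mathcal X}$ converges to zero exponentially.

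*Proof.* At most $n(n+1)N+1$ plans are stored, and the cone in (11) contributes $2n+1$ to the size. The feasible region of (11) is convex and contains all the points $\pm x_i$. By Lemma 3, its dilation by $\sqrt n$ contains $\mathcal R\supseteq\mathbb X_N$.

The convex combination of the stored plans with weights $\lambda$ is itself a plan. Hence $(x,u)\in\mathcal C$, and every successor $x^+$ lies in the next set of this plan. Moving each weight to the shift of its plan therefore gives a feasible solution at $x^+$. This proves recursive feasibility and constraint satisfaction.

Let $\bar\lambda$ be the total optimal weight on plans with positive labels, so that $\bar\lambda\le V(x)\le N\bar\lambda$. The shift lowers the cost by $\bar\lambda$, and hence
$$V(x^+)\le(1-1/N)V(x).$$
Finally, $x=\sum_i\lambda_i(z_0^i+\alpha_0^i\bar e)$ for some $\bar e\in\bar{\mathcal X}$. Its distance to the point $(1-\bar\lambda)\bar e\in\bar{\mathcal X}$ is at most $V(x)\max_{x'\in\mathcal R}\|x'\|_2$. $\square$

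## 5 Conclusion and Outlook

For centrally symmetric constraints and polynomial horizons, replacing the semidefinite program of ETMPC by a polynomial-size SOCP shrinks the certified region of attraction by a worst-case factor $n^{1/2-o(1)}$. The lower bound also covers QPs, including those of polytopic tube MPC. A simplification to QPs or SOCPs with small conservatism must therefore rely on additional structure of the system.

The result has several limits. It concerns the region certified by feasibility, and a controller without such a certificate may be safe on a larger set. The loss is measured by dilation, and no volume bound is claimed. The example systems have polynomially small margins, and the constants make the bound informative only in large dimension. The offline step of Algorithm 1 is an existence statement.

Two questions remain. The first is the loss for LMIs of order between $\sqrt n$ and $n$, where (10) gives no information. The second is whether a smaller exponent holds when the number of uncertain parameters grows only linearly with $n$, as in the mass-spring-damper example of [1].

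## Appendix A: Proofs

### A.1 Derivation of Lemmas 2 and 3

For Lemma 2, let $\mathcal F$ be the set of feasible pairs $(x,\zeta)$, and work on its affine hull. Compress each $M_l$ to the subspace spanned by its ranges over $\mathcal F$. This does not change the constraint on the affine hull. A suitable average of finitely many points of $\mathcal F$ makes all compressed blocks positive definite, so Slater's condition holds.

Conic duality then gives a scalar $Z_0(b)\ge0$ and matrices $Z_l(b)\succeq0$ with
$$\ell_b(x)=Z_0(b)+\sum_l\langle M_l(x,\zeta),Z_l(b)\rangle\qquad\text{on }\mathcal F .$$
Take $Y_0(a)=1$ and $Y_l(a)=M_l(x_a,\zeta_a)$, where $(x_a,\zeta_a)\in\mathcal F$.

For Lemma 3, choose coordinates in which the minimum-volume ellipsoid containing $\mathcal R$ is the unit ball. John's theorem provides at most $n(n+1)/2$ unit vectors $x_i\in\mathcal R$ and weights $\lambda_i>0$ with $\sum_i\lambda_ix_ix_i^\top=I$. Taking the trace gives $\sum_i\lambda_i=n$. Every $x\in\mathcal R$ equals $\sum_i\lambda_i(x_i^\top x)x_i$, and
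$$\sum_i\lambda_i|x_i^\top x|\le\sqrt n\,\|x\|_2\le\sqrt n.\qquad\square$$

### A.2 Proof of Proposition 1

Let $\mathbb A=\{a\in\mathbb B\mid c_a\in\mathcal K\}$. By monotonicity of the claimed bound, we may assume $\theta=|\mathbb A|/|\mathbb B|$. Define
$$\varphi(a,b)=c_a^\top\chi(b),\qquad M(a,b)=\mathbf 1_{\mathbb A}(a)\,\big(L-\varphi(a,b)\big).$$
Then $0\le M\le2L$. Orthonormality of the $\chi_i$ gives $\mathbb E_b\varphi=0$ and $\mathbb E_b\varphi^2=m$ for each $a$. Consequently,
$$\mathbb E\,M=\theta L,\qquad|\mathbb E\,\varphi M|=\theta m,\qquad\mathbb E_bM\le L,\qquad\mathbb E_aM\le2\theta L. \tag{12}$$
By Lemma 2, $M(a,b)=\sum_l\langle Y_l(a),Z_l(b)\rangle$, where we set $Y_l(a)=0$ for $a\notin\mathbb A$.

Put $\Lambda=\ln(2(S+1)^2/\theta)\ge1$ and $h=1/(1+\Lambda)\le1/2$. In this proof, $\|\cdot\|$ denotes the $L_{1+1/\Lambda}$ norm on $\mathbb B$. It satisfies
$$\|F\|\le\|F\|_{L_\infty}^{h}\|F\|_{L_1}^{1-h}. \tag{13}$$

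*Scalar factors.* For a real function $F$ on $\mathbb B$, let $\hat F_i=\mathbb E[F\chi_i]$. Applying Hölder's inequality and Lemma 1 to the polynomial $\sum_i\hat F_i\chi_i$ gives
$$\sum_i\hat F_i^2=\mathbb E\Big[F\sum_i\hat F_i\chi_i\Big]\le\|F\|\,\Lambda^{r/2}\Big(\sum_i\hat F_i^2\Big)^{1/2}.$$
The function $\varphi$ is a sum of the terms $\chi_i(a)\chi_i(b)$ with fixed signs. Hence, for any real functions $F$ and $G$ on $\mathbb B$,
$$\big|\mathbb E[\varphi(a,b)F(a)G(b)]\big|\le\sum_i|\hat F_i\hat G_i|\le\Lambda^r\|F\|\,\|G\|. \tag{14}$$

*One block.* Consider one term $\langle Y(a),Z(b)\rangle$. All the matrices $Z(b)$ have their ranges in that of $\mathbb EZ$, so we may restrict to this subspace. Apply mutually inverse congruences to $Y$ and $Z$, followed by an orthogonal change of basis. This preserves the inner products and lets us assume
$$\mathbb EZ=I,\qquad\mathbb EY=\operatorname{diag}(\gamma_j).$$
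If $\gamma_j=0$, then row $j$ of every $Y(a)$ vanishes, and we discard that index.

By (12), and because every block contributes a nonnegative amount to $M$,
$$Y_{jj}(a)\le\langle Y(a),\mathbb EZ\rangle\le L,\qquad\gamma_jZ_{jj}(b)\le\langle\mathbb EY,Z(b)\rangle\le2\theta L .$$
Now (13) gives
$$\kappa_j:=\|Y_{jj}\|\,\|Z_{jj}\|\le L^h\gamma_j^{1-h}\Big(\frac{2\theta L}{\gamma_j}\Big)^h=(2\theta L^2)^h\gamma_j^{1-2h}.$$
Positive semidefiniteness and the Cauchy–Schwarz inequality give $\|Y_{jj'}\|^2\le\|Y_{jj}\|\,\|Y_{j'j'}\|$, and likewise for $Z$. Applying (14) to each entry,
$$\big|\mathbb E[\varphi\,\langle Y,Z\rangle]\big|\le\Lambda^r\sum_{j,j'}\sqrt{\kappa_j\kappa_{j'}}\le d\,\Lambda^r(2\theta L^2)^h\sum_j\gamma_j^{1-2h}. \tag{15}$$

*All blocks.* Over all blocks there are at most $S+1$ numbers $\gamma_j$, and their sum is $\mathbb EM=\theta L$. By concavity,
$$\sum\gamma_j^{1-2h}\le(S+1)^{2h}(\theta L)^{1-2h}.$$
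Summing (15) over the blocks and using (12),
$$\theta m\le\theta L\,d\,\Lambda^r\Big(\frac{2(S+1)^2}{\theta}\Big)^h=\theta L\,d\,\Lambda^r\exp\Big(\frac{\Lambda}{1+\Lambda}\Big)\le3\,\theta L\,d\,\Lambda^r .$$
Dividing by $\theta$ completes the proof. $\square$
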